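# Which Sign Should Variance-Based Regularization Have? Feature Learning under Gaussian Domain Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding the standard deviation of the domain risks to the training loss gives a non-convex objective, and little is known about what local optimization of it learns. We study binary classification in dimension $d$ when the domains are isotropic Gaussian mean shifts of fixed, known strength and share one arbitrary labeling rule. In this model the sign of the regularizer is decisive.

With a *negative* coefficient and $O(d)$ domains of two examples each, every local minimum for sufficiently many orthonormal sine neurons of a specified frequency captures all directions with non-negligible influence on the label. A convex fit on these features then matches the global minimum of the usual, positively regularized objective over classifiers with boundedly many relevant directions and bounded noise sensitivity. This takes polynomial time for any fixed accuracy.

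With a *non-negative* coefficient, which includes Empirical Risk Minimization, feature learning can fail. For every even $k$ there is a noise-free task on which gradient flow, given infinitely many domains of fixed size, stays at chance level for time $\Omega(d^{(k-1)/2})$. This holds for every network with a randomly initialized orthonormal first layer of bounded width.

## 1 Introduction

Domain generalization asks for a predictor that remains accurate when the domains change. A popular principle is to prefer predictors whose risk varies little across domains [15, 22]. However, benchmarks of domain generalization methods have shown no consistent gain over Empirical Risk Minimization (ERM) [14]. Our starting point is [1], which treats domains as random draws and bounds the risk of the global minimizer of a variance-regularized loss. That paper regards the minimization as intractable and leaves open the guarantees of specific optimization algorithms. We take up this question in a Gaussian model.

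Fix a known $\rho\in(0,1)$. A domain is a vector $e\sim Q_0=N(0,I_d)$. Given $e$, examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ are independent and satisfy

$$x\sim N\big(\sqrt\rho\,e,(1-\rho)I_d\big),\qquad \mathbb E[y\mid x,e]=g(x).\tag{1}$$

The labeling rule $g:\mathbb R^d\to[-1,1]$ is any measurable function. The pooled input distribution is $N(0,I_d)$. A classifier $h:\mathbb R^d\to[-1,1]$ predicts $+1$ with probability $(1+h(x))/2$, so its loss is $(1-yh(x))/2$. Let $R(h|e)$ be its risk in domain $e$, and let $R(h)$ and $V_{out}(h)$ be the mean and variance of $R(h|e)$ under $Q_0$.

The training set has $n$ independent domains of fixed sizes $m_i\ge2$. Write $m=\sum_im_i$ and $\hat q_i=m_i/m$, and let $\hat R(h|e_i)$ be the average loss in domain $i$. The objective of [1] is

$$\hat{\mathcal L}_\lambda(h)=\hat R(h)+\lambda\sqrt{\hat V_{out}(h)},\tag{2}$$

where

$$\hat R(h)=\sum_i\hat q_i\hat R(h|e_i),\qquad \hat V_{out}(h)=\sum_i\hat q_i\big(\hat R(h|e_i)-\hat R(h)\big)^2.$$

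Its population counterpart is $\mathcal L_\lambda=R+\lambda\sqrt{V_{out}}$. For $\lambda\ge0$, the Cauchy–Schwarz inequality gives

$$\mathbb E_{e\sim Q}R(h|e)\le\mathcal L_\lambda(h)\quad\text{whenever}\quad \mathbb E_{Q_0}(dQ/dQ_0-1)^2\le\lambda^2.\tag{3}$$

So a small value of $\mathcal L_\lambda$ guarantees out-of-distribution accuracy.

At the sample level, variance penalties were studied by Maurer and Pontil [16] and given a convex surrogate by Duchi and Namkoong [12]. Gotoh et al. [13] show that the opposite, optimistic sign can slightly improve expected performance. At the domain level, Wang et al. [21] give optimization guarantees for a related objective in linear causal models, and Wang et al. [20] expand invariance penalties around the null predictor. Zhang et al. [23] and Chen et al. [6] find that such penalties rely on features learned beforehand.

For Gaussian inputs, learning even one hidden direction can require an arbitrarily large power of $d$, both for online gradient descent [3] and for statistical queries [8]. Extra structure is known to help. On the Boolean cube one can use correlated examples [5] or several biased distributions [2]. Cornacchia et al. [7] learn Gaussian single-index models from many examples of one randomly shifted distribution. Diakonikolas et al. [10] learn multi-index models with arbitrary labels, using label queries to estimate an influence matrix; see also [9]. We borrow their idea of reducing the dimension through this matrix. These works do not analyze (2).

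For model (1), we prove the following.

- **A negative coefficient finds the features.** For sine neurons of a specified frequency and order $d$ domains of comparable size, (2) has no uninformative local minima. This holds for every $g$ (Theorem 2).
- **These features solve the positively regularized problem.** For fixed accuracy and a fixed class of low-dimensional classifiers with bounded noise sensitivity, a polynomial-time method matches the minimum of $\mathcal L_\lambda$ for all $\lambda\ge0$. It uses $O(d)$ domains of two examples each (Theorem 4).
- **A non-negative coefficient can fail for all architectures at once.** On one noise-free task it keeps large-sample gradient flow at chance level for any prescribed polynomial time. This covers every network with an orthonormal first layer of bounded width (Theorem 5).

## 2 Preliminaries

In this section we explain why the risk variance carries information about features that the mean risk lacks.

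### 2.1 Risk variance measures correlation within a domain

Norms and inner products of functions are those of $L^2(N(0,I))$. We write $H_j$ for the normalized Hermite polynomials, $\hat f_\alpha$ for Hermite coefficients and $f_j$ for the degree-$j$ part of $f$. The operator $T_sf(x)=\mathbb Ef(sx+\sqrt{1-s^2}\,\xi)$, with $\xi\sim N(0,I)$, multiplies $f_j$ by $s^j$. Put $T=T_{\sqrt\rho}$ and $K=T^2$. Let $(x,y)$ and $(\tilde x,\tilde y)$ be two examples from the same random domain. Then $x$ and $\tilde x$ are $\rho$-correlated standard Gaussians.

We use three standard facts [18].

- A partial derivative lowers degree $j$ by one, with operator norm at most $\sqrt j$.
- Multiplication by a coordinate maps degree $j$ to degrees $j\pm1$, each with operator norm at most $\sqrt{j+1}$.
- Hypercontractivity gives $\|f_j\|_q\le(q-1)^{j/2}\|f_j\|$ for $q\ge2$, and $\mathbb E[f(x)f(\tilde x)]\le\|f\|_{1+\rho}^2$.

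By (1), $R(h|e)=\frac12(1-T(gh)(e))$. Define

$$M_1(h)=\mathbb E[yh(x)],\qquad M_2(h)=\mathbb E[y\tilde y\,h(x)h(\tilde x)]=\|T(gh)\|^2.$$

Then

$$\mathcal L_\lambda=\tfrac12\Big(1-M_1+\lambda\sqrt{M_2-M_1^2}\Big).\tag{4}$$

The same formula holds for $\hat{\mathcal L}_\lambda$ with $\hat M_l=\sum_i\hat q_i(1-2\hat R(h|e_i))^l$. Since $y^2=1$,

$$\mathbb E\hat M_1=M_1,\qquad\mathbb E\hat M_2=(1-\theta)M_2+\theta\|h\|^2,\qquad\theta=n/m\le\tfrac12.\tag{5}$$

### 2.2 The curvature of risk variance detects relevant directions

The influence matrix of $f$ is $G_f=\rho^{-1}\mathbb E[\nabla Tf\,\nabla Tf^\top]$. For a unit vector $v$, write $G_f(v)=v^\top G_fv$. If $v$ is the first coordinate direction, then

$$G_f(v)=\sum_\alpha\alpha_1\rho^{|\alpha|-1}\hat f_\alpha^2.\tag{6}$$

Hence $G_g(v)=0$ exactly when $g$ does not depend on $v\cdot x$. Also

$$\operatorname{tr}G_g\le\max_jj\rho^{j-1}\le(1-\rho)^{-1}.\tag{7}$$

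Define further $A_f(v)=\mathbb E[f(x)f(\tilde x)((v\cdot x)^2-1)]$. For a function $\psi$ of one variable we write simply $G_\psi$ and $A_\psi$. For orthonormal $w,v$, let $w_t=w\cos t+v\sin t$.

**Lemma 1** *Suppose that $g$ does not depend on $w\cdot x$, and that $\psi$ is $C^2$ with polynomially bounded derivatives. Then*

$$\frac{d^2}{dt^2}M_2\big(\psi(w_t\cdot x)\big)\Big|_{t=0}=\frac{2}{1+\rho^2}\Big[A_\psi A_g(v)+(1-\rho^2)^2G_\psi G_g(v)\Big].\tag{8}$$

**Proof:** For a smooth $f$, put

$$B_f=\mathbb E[\partial_v^2f(x)f(\tilde x)],\qquad D_f=\mathbb E\big[f(x)f(\tilde x)\big((v\cdot x)(v\cdot\tilde x)-\rho\big)\big].$$

We have $G_f(v)=\mathbb E[\partial_vf(x)\partial_vf(\tilde x)]$. Suppressing $v$, Gaussian integration by parts gives

$$A_f=(1+\rho^2)B_f+2\rho G_f,\qquad D_f=2\rho B_f+(1+\rho^2)G_f.$$

Therefore $(1+\rho^2)D_f-2\rho A_f=(1-\rho^2)^2G_f$. By approximation, this also holds for $g$.

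Now differentiate $\psi(w_t\cdot x)\psi(w_t\cdot\tilde x)$ twice. The pair $(z,\tilde z)=(w\cdot x,w\cdot\tilde x)$ is independent of the other coordinates, and $\mathbb E[z\psi'(z)\psi(\tilde z)]=B_\psi+\rho G_\psi$. So the second derivative equals $2B_\psi A_g+2G_\psi D_g$. Substituting $B_\psi=(A_\psi-2\rho G_\psi)/(1+\rho^2)$ gives (8). $\square$

The first term in (8) can have either sign, and the second is non-negative. The formula is symmetric in the neuron $\psi$ and the labeling rule $g$, and we use it in both directions. A neuron with $A_\psi=0$ gains variance by turning toward any relevant direction of any labeling rule. A labeling rule with $A_g=0$ raises the variance of any neuron that turns toward it.

For $\psi(z)=\sin\omega z$ one has $B_\psi=-\omega^2e^{-\omega^2}\sinh(\rho\omega^2)$ and $G_\psi=\omega^2e^{-\omega^2}\cosh(\rho\omega^2)$. Hence $A_\psi=0$ for the neurons

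$$h_w(x)=\sin(\omega\,w\cdot x),\qquad |w|=1,\qquad\omega^2=\frac1\rho\log\frac{1+\rho}{1-\rho}.\tag{9}$$

## 3 Variance-Based Regularization with a Negative Coefficient

We now minimize (2) over the neurons (9) with $\lambda<0$. The estimator of the variance and the domain weights are exactly those of [1].

### 3.1 Optimization

For orthonormal $w,v$, let $\ell(t)=\hat{\mathcal L}_\lambda(h_{w_t})$. We call $w$ *$\delta$-stable in direction $v$* if one of the following holds:

- $\ell$ has a local minimum at $0$;
- $\hat V_{out}(h_w)>0$, $|\ell'(0)|\le\delta$ and $\ell''(0)\ge-\delta$.

An orthonormal frame $W=(w_1,\dots,w_p)$ is *$\delta$-stable* if each column is $\delta$-stable in every unit direction $v\perp W$. Every local minimizer of $\sum_j\hat{\mathcal L}_\lambda(h_{w_j})$ over orthonormal frames has this property. So does every frame built by locally minimizing one neuron at a time, orthogonally to the earlier ones.

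**Theorem 2** *Assume model (1) with arbitrary $g$, and fix $\lambda<0$. There is a constant $C=C(\rho,\lambda)$ with the following property. Let $0<\delta\le1/2$ and*

$$\frac{m}{\max_im_i}\ge C\,d\,\delta^{-2}\log(1/\delta).$$

*With probability at least $1-e^{-d}$, all orthonormal $w,v$ such that $w$ is $\delta$-stable in direction $v$ satisfy*

$$G_g(v)\le C\big(G_g(w)^{1/4}+\delta\big).\tag{10}$$

*On the same event, every $\delta$-stable frame with $p<d$ columns satisfies*

$$\sup_{v\perp W,\ |v|=1}G_g(v)\le C\big(p^{-1/4}+\delta\big).\tag{11}$$

Inequality (10) says that a neuron cannot rest at an irrelevant direction while an influential one is available. The width needed in (11) depends on neither $d$ nor $g$.

**Sketch of Proof:** If $G_g(w)$ is small, averaging $g$ along $w$ hardly changes the first two derivatives of $M_1$ and $M_2$. Lemma 1 then shows that $M_2$ curves upward by a multiple of $G_g(v)$. As $\lambda<0$, this contradicts stability unless $G_g(v)$ is small. Finally, (7) forces some column of $W$ to have small influence. Appendix A gives the complete proof. $\square$

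**Corollary 3** *Suppose in addition that $g$ is non-constant. Let $\mathcal U$ be the smallest subspace on which it depends, and let $\nu>0$ be the least eigenvalue of $G_g$ on $\mathcal U$. On the event of Theorem 2, every $\delta$-stable frame satisfies*

$$\operatorname{dist}(u,\operatorname{span}W)^2\le C\nu^{-1}(p^{-1/4}+\delta)\quad\text{for all unit }u\in\mathcal U.$$

Indeed, $G_g(v)\ge\nu|P_{\mathcal U}v|^2$ and $\|P_{\mathcal U}P_{W^\perp}\|=\|P_{W^\perp}P_{\mathcal U}\|$, where $P$ denotes orthogonal projection. For a fixed multi-index link, $\nu$ is independent of $d$. Thus $O(d)$ domains suffice, however many low-order Hermite coefficients of the link vanish.

### 3.2 Generalization

For $r,\Gamma\ge1$, let $\mathcal H_{r,\Gamma}$ consist of the classifiers that depend on at most $r$ directions and satisfy

$$\mathbb E\big(h(x)-h(sx+\sqrt{1-s^2}\,\xi)\big)^2\le\Gamma\sqrt{1-s}\quad\text{for all }s\in[0,1].\tag{12}$$

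This class contains all Boolean functions of $r$ halfspaces when $\Gamma\ge2r$. It contains all $L$-Lipschitz classifiers of $r$ directions when $\Gamma\ge2L^2$.

Our method has two stages, which use separate domains.

1. Take coefficient $-1$ in (2), and find a $\delta$-stable frame $W$ by local search.
2. For a given $\lambda\ge0$, fit a polynomial in $W^\top x$ by the convex estimate (21) of $\mathcal L_\lambda$. Clip it to $[-1,1]$ to obtain $\hat h_\lambda$.

**Theorem 4** *Assume model (1) with arbitrary $g$, and let $0<\epsilon\le1/2$. There is $C=C(\rho)$ such that, with suitable parameters, the method uses*

$$n\le d\cdot(2r)^{(\Gamma/\epsilon)^C}$$

*domains of two examples each, and a number of real arithmetic operations polynomial in this bound. With probability at least $0.9$, simultaneously for all $\lambda\ge0$,*

$$\mathcal L_\lambda(\hat h_\lambda)\le\inf_{h\in\mathcal H_{r,\Gamma}}\mathcal L_\lambda(h)+(1+\lambda)\epsilon.$$

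The proof is in Appendix B. The output need not belong to $\mathcal H_{r,\Gamma}$.

**Out-of-distribution risk.** By (3), the right-hand side bounds the risk of $\hat h_\lambda$ under every domain distribution within $\chi^2$-divergence $\lambda^2$ of $Q_0$. One set of features serves all radii. We do not assume that any accurate classifier has equal risks across domains.

**Comparison with ERM.** Even for halfspaces and $\lambda=0$, a statistical query learner on the pooled distribution needs either $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-\Omega(1/\epsilon^2)}$ [11]. In Theorem 4 the exponent of $d$ does not depend on $\epsilon$. The running time has the form obtained in [10], which uses label queries and treats only the mean risk.

**The role of the regularizer.** The identities in Lemma 1 also allow $G_g$ to be estimated directly from pairs, so a dedicated spectral method could replace the first stage. Theorem 2 shows that the domain risks alone suffice, at every local minimum.

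## 4 General Architectures

One may hope that a better architecture or an annealing schedule makes a positive coefficient work. Consider any network

$$h(x)=\psi(W^\top x),\qquad W\in\mathbb R^{d\times p},\qquad W^\top W=I_p.$$

The head $\psi:\mathbb R^p\to[-1,1]$ is an arbitrary measurable function, so it may contain any number of layers. Suppose each domain has $1/\theta\ge2$ examples. By (5), as $n\to\infty$ the objective (2) converges to

$$\mathcal L^\theta_\lambda=\tfrac12\Big(1-M_1+\lambda\sqrt{(1-\theta)M_2+\theta\|h\|^2-M_1^2}\Big).$$

Let $W(0)$ be uniformly random. Let $W(\tau)$ follow the gradient flow of $\mathcal L^\theta_{\lambda_\tau}$ on orthonormal frames, with the Euclidean metric. The head $\psi_\tau$ and the coefficient $\lambda_\tau$ may change with time in any way for which the flow has an absolutely continuous solution. Write $h_\tau$ for the resulting classifier.

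**Theorem 5** *Assume model (1), and fix $\theta\in(0,1/2]$ and an even $k\ge2$. There are a function $\sigma:\mathbb R\to\{\pm1\}$ with finitely many jumps and constants $c,C>0$, depending only on $\rho,\theta,k$, such that the following hold for the labels $y=\sigma(w_*\cdot x)$, $|w_*|=1$.*

*(i) Let $p\le cd$ and $0\le\lambda_\tau\le\Lambda$. With probability at least $0.9$, for every choice of heads,*

$$R(h_\tau)\ge\tfrac12-C(p/d)^{(k+1)/2}\quad\text{for all}\quad\tau\le\frac{c}{1+\Lambda}(d/p)^{(k-1)/2}.$$

*(ii) Let $p=1$, and fix a non-constant head and a coefficient $\lambda\ne0$. For large $d$, the following holds with probability at least $0.9$. If $\lambda>0$, the overlap $|W^\top w_*|$ decreases to zero. If $\lambda<0$, it reaches a positive constant, independent of $d$, in time $O(\log d)$.*

*(iii) Let $w_*$ be uniformly random. Suppose an algorithm sees only $N$ expectations of $[-1,1]$-valued functions of one pooled example, chosen adaptively and each reported with adversarial error at most $\varepsilon$. With probability at least $1-(N+1)\varepsilon^{-2}(2k/d)^{k/2}$, its output has risk at least $(1-\varepsilon)/2$.*

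The proof is in Appendix C. The target belongs to $\mathcal H_{1,\Gamma}$ with $\Gamma$ independent of $d$. So on this same task, Theorem 4 achieves $\mathcal L_\lambda\le(1+\lambda)\epsilon$ from $O(d)$ examples.

Part (i) covers ERM, and also ERM pretraining followed by a positive penalty. Part (iii) is the standard statistical query bound [8, 11], included for comparison. It covers pooled losses whose gradients are known to limited accuracy. It does not cover algorithms that reconstruct the domains from individual examples.

## 5 Conclusion

Under isotropic Gaussian domain shifts, variance-based regularization can outperform gradient-based ERM by an arbitrarily large polynomial factor. The guarantee comes from rewarding variance while learning features and penalizing it when fitting the final classifier. Our proofs need a common labeling rule and isotropic shifts, and the sample bound in Theorem 4 is exponential in a power of $1/\epsilon$. It remains open whether the negative coefficient has a similar guarantee for anisotropic shifts or for a standard network trained end to end.

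## A Proof of Theorem 2

Constants depend only on $\rho$ and $\lambda$. For orthonormal $w,v$, write $z=w\cdot x$ and $z_v=v\cdot x$. Dots denote derivatives along $w_t$ at $t=0$, so

$$h=\sin\omega z,\qquad\dot h=\omega z_v\cos\omega z,\qquad\ddot h=-\omega^2z_v^2\sin\omega z-\omega z\cos\omega z.$$

**Step 1.** *For $\phi\in\{h,\dot h,\ddot h\}$ and $\|u\|\le1$,*

$$\|T(\phi u)\|\le C\|Tu\|^{1/2}.\tag{13}$$

Let $f$ have pure Hermite degree $j$, and put $b=\omega(1-\rho)$. Completing the square gives

$$T(e^{i\omega z}f)(x)=e^{i\omega\sqrt\rho\,w\cdot x-\omega^2(1-\rho)/2}\;T[f(\cdot+ibw)](x).$$

By Taylor's formula,

$$\|T(e^{i\omega z}f)\|\le\sum_{l\le j}\frac{b^l}{l!}\,j^{l/2}\rho^{(j-l)/2}\|f\|\le e^{b\sqrt{j/\rho}}\rho^{j/2}\|f\|.$$

Each $\phi$ is a combination of $e^{\pm i\omega z}$ times at most two coordinates. Therefore

$$\|T(\phi u_j)\|\le Ce^{C\sqrt j}\rho^{j/2}\|u_j\|\le Ce^{C\sqrt j}\rho^{j/4}\|Tu\|^{1/2}.$$

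The last step uses $\rho^{j/2}\|u_j\|\le\min\{\rho^{j/2},\|Tu\|\}$. Summing over $j$ proves (13).

**Step 2.** *Put $\eta_0=G_g(w)^{1/4}$ and suppose $\eta_0\le1$. Then*

$$|M_1|+|\ddot M_1|+|\dot M_2|\le C\eta_0,\qquad\dot M_1^2\le C(M_2+\eta_0),\qquad\ddot M_2\ge cG_g(v)-C\eta_0.\tag{14}$$

Let $\bar g$ be the Gaussian average of $g$ over the coordinate $z$, and let $u=g-\bar g$. By (6), $\|Tu\|^2\le G_g(w)$. Also

$$0\le G_g(v)-G_{\bar g}(v)\le\sum_jj\rho^{j-1}\|u_j\|^2\le C\|Tu\|.$$

The quantities $M_1,M_2$ and their first two derivatives are sums of means or inner products of $T(gh)$, $T(g\dot h)$ and $T(g\ddot h)$. These three functions have bounded norms. By (13), replacing $g$ with $\bar g$ changes each quantity by at most $C\eta_0$.

It remains to compute them for $\bar g$. The functions $h$ and $\ddot h$ are odd in $z$, so $M_1=\ddot M_1=0$. Since $\mathbb E[\cos\omega z\sin\omega\tilde z]=0$, also $\dot M_2=0$. Next,

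$$\dot M_1=\omega e^{-\omega^2/2}\mathbb E[\bar gz_v],\qquad M_2=\|Th\|^2\|T\bar g\|^2\ge c\,\mathbb E[\bar gz_v]^2.$$

Finally, Lemma 1 and (9) give $\ddot M_2=cG_{\bar g}(v)$ with $c>0$. This proves (14).

**Step 3.** *With probability at least $1-e^{-d}$, the quantities $\hat M_1,\hat M_2$ and their first two derivatives are within $C\delta$ of their expectations, uniformly in $w,v$.*

We use a net argument in the spirit of [17]. Write products of sines as differences of cosines. Each quantity is then a fixed linear combination of processes

$$Z(w,v)=\sum_i\hat q_i\operatorname{avg}_i\big[Y\varphi(w\cdot X)(v\cdot X)^l\big],\qquad l\in\{0,1,2\}.$$

Here $\operatorname{avg}_i$ averages over examples, or ordered pairs of examples, in domain $i$. The sign $Y$ is a label or a product of labels. The vector $X$ is an input, or a sum or difference of two inputs, so it is centered Gaussian with covariance at most $4I$. The function $\varphi$ is $\sin(\omega\,\cdot)$ or $\cos(\omega\,\cdot)$. We let $w,v$ range over all unit vectors, including $v=w$.

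The domain averages are independent and have bounded subexponential norms. Bernstein's inequality [19, Theorem 2.8.2] gives

$$\Pr(|Z-\mathbb EZ|>\delta)\le2\exp\big(-c\delta^2/\max_i\hat q_i\big).$$

The same bound holds for the weighted averages of $(v\cdot X)^2$ and of $(v\cdot X)^2\mathbf 1\{|v\cdot X|>\delta^{-1/2}\}$. The latter has mean at most $C\delta$.

Take a $\delta^2$-net of the sphere with at most $(3/\delta^2)^d$ points. By the assumption on the sample size, all these deviations are at most $\delta$ at all pairs of net points, with probability at least $1-e^{-d}$. As $\delta^2\le1/4$, this implies

$$\Big\|\sum_i\hat q_i\operatorname{avg}_iXX^\top\Big\|\le C.\tag{15}$$

For real $a,b,a_0,b_0$,

$$|\varphi(a)b^l-\varphi(a_0)b_0^l|\le|b^l-b_0^l|+\omega\delta^{-1}|a-a_0|+2b_0^2\mathbf 1\{|b_0|>\delta^{-1/2}\}.$$

Apply this to the projections of $X$ on $w,v$ and on their nearest net points. By (15) and Cauchy–Schwarz, $Z$ changes by at most $C\delta$ on passing to the net. The same holds for $\mathbb EZ$. This proves the claim.

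**Step 4.** *Proof of (10).*

Put $\eta=\eta_0+\delta$. If $\eta>1$, then (10) follows from (7). Otherwise let

$$U(t)=\hat M_2(h_{w_t})-\hat M_1(h_{w_t})^2,\qquad\mu(t)=\hat M_1(h_{w_t}).$$

The norm $\|h_w\|$ does not depend on $w$. So (5), (14) and Step 3 give $|\dot\mu|\le C$ and

$$|\ddot\mu|+|\dot U|\le C\eta,\qquad\dot\mu^2\le C(U+\eta),\qquad\ddot U\ge cG_g(v)-2\dot\mu^2-C\eta.\tag{16}$$

Put $s=\sqrt U\le1$, so that $2\ell=1-\mu-|\lambda|s$. If $U(0)>0$, stability gives

$$\big|\dot\mu+|\lambda|\dot s\big|\le2\delta,\qquad\ddot\mu+|\lambda|\ddot s\le2\delta.$$

Multiplying the first inequality by $s$ yields $s|\dot\mu|\le C\eta$. The middle inequality of (16) then gives $\dot\mu^4\le C(\eta^2+\eta\dot\mu^2)$, so $\dot\mu^2\le C\eta$. It follows that $\dot s^2\le C\eta$ and $\ddot s\le C\eta$. Hence

$$\ddot U=2\dot s^2+2s\ddot s\le C\eta,$$

and (16) gives (10).

If $U(0)=0$, then $\ell$ has a local minimum at $0$. Thus $|\lambda|\sqrt{U(t)}\le\mu(0)-\mu(t)$ for small $t$ of either sign. This forces $\dot\mu=0$ and $U(t)=O(t^4)$. So $\ddot U=0$, and (16) again gives (10).

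**Step 5.** *Proof of (11).*

By (7), some column has $G_g(w_j)\le1/((1-\rho)p)$. Apply (10) to this column and to each unit $v\perp W$. $\square$

## B Proof of Theorem 4

Constants depend only on $\rho$. It suffices to obtain error $C(1+\lambda)\epsilon$ and then rescale $\epsilon$. With sufficiently small constants $c$, set

$$\vartheta=c\epsilon^8/\Gamma^2,\qquad\beta=r^{-1}(\epsilon^2/4)^{2/\vartheta},\qquad\delta=c\beta,\qquad p=\lceil\delta^{-4}\rceil.$$

**Step 1.** *The first stage finds a frame with $G_g(v)\le\beta$ for all unit $v\perp W$.*

If $p\ge d$, take $W=I_d$. Otherwise use $\lceil Cd\delta^{-2}\log(1/\delta)\rceil$ domains. By Theorem 2, any $\delta$-stable frame will do, with probability at least $1-e^{-d}\ge0.99$.

It remains to find one. Here $\theta=1/2$. Since $M_2\ge M_1^2$ and $|M_1|\le\mathbb E|h_w|$,

$$\mathbb E\hat M_2-M_1^2\ge\tfrac12\operatorname{Var}|\sin\omega z|>0.$$

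So on the event of Appendix A, $\hat V_{out}(h_w)\ge c$ for all $w$. By (15), every input has squared norm at most $Cm$. The first three derivatives of $\hat{\mathcal L}_{-1}$ along great circles are therefore bounded by $L=Cm^{3/2}$.

Find the columns one at a time, each on the unit sphere orthogonal to its predecessors, by the usual second-order descent [4].

- If the gradient has norm above $\delta$, move a distance $\delta/L$ against it.
- Otherwise compute the least Hessian eigenvalue to accuracy $\delta/2$. This either certifies stability or yields a direction with second derivative at most $-\delta/2$. In the second case, orient the direction to have non-positive slope and move a distance $\delta/L$.

By Taylor's formula, each move lowers the objective by at least $\delta^3/(12L^2)$. The objective is bounded, so polynomially many moves suffice.

**Step 2.** *For every $h\in\mathcal H_{r,\Gamma}$ there is a classifier $\bar h$ that depends only on $W^\top x$, satisfies (12), and obeys*

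$$\mathcal L_\lambda(\bar h)\le\mathcal L_\lambda(h)+(1+\lambda)\epsilon\quad\text{for all }\lambda\ge0.\tag{17}$$

Project the index space of $h$ onto $W^\perp$ to obtain a subspace $\mathcal V$ of dimension at most $r$. Let $\Pi$ denote Gaussian averaging over $\mathcal V$, and put $\bar h=\Pi h$. This function depends only on $W^\top x$. The left side of (12) equals $2\sum_j(1-s^j)\|h_j\|^2$, and $\Pi$ only deletes Hermite coefficients in a suitable basis. So $\bar h$ satisfies (12).

Let $u=g-\Pi g$. Then $|u|\le2$ and $\|u\|\le1$. Summing (6) over an orthonormal basis of $\mathcal V$ gives $\|Tu\|^2\le r\beta$. For $s=\rho^{\vartheta/2}$, Hölder's inequality yields

$$\|T_su\|^2=\sum_j\rho^{\vartheta j}\|u_j\|^2\le(r\beta)^\vartheta.$$

Take $f\in\{h,\bar h\}$ and put $\chi=K(uf)$. Then $|\chi|\le2$, and the left side of (12) for $\chi$ is at most $2(1-s)\max_jj\rho^{2j}$. Jensen's inequality and the triangle inequality give

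$$\|(I-T_s)(f\chi)\|\le C\sqrt\Gamma(1-s)^{1/4}.$$

Consequently,

$$\|T(uf)\|^2=\langle T_su,f\chi\rangle+\langle u,(I-T_s)(f\chi)\rangle\le2(r\beta)^{\vartheta/2}+C\sqrt\Gamma\,\vartheta^{1/4}\le\epsilon^2.\tag{18}$$

The operators $\Pi$ and $T$ commute, and $\Pi((\Pi g)h)=(\Pi g)\bar h$. Hence

$$\|T(g\bar h)-\Pi T(gh)\|=\|T(u\bar h)-\Pi T(uh)\|\le2\epsilon.\tag{19}$$

By (4), $\mathcal L_\lambda(h)=J(T(gh))$, where

$$J(F)=\tfrac12\big(1-\mathbb EF+\lambda\sqrt{\operatorname{Var}F}\big).\tag{20}$$

The functional $J$ is $(1+\lambda)/2$-Lipschitz on $L^2$. Averaging preserves the mean and does not increase the variance, so $J(\Pi F)\le J(F)$ for $\lambda\ge0$. Together with (19), this proves (17).

**Step 3.** *The second stage competes with every such $\bar h$.*

Let $k=\lceil\Gamma^2/\epsilon^4\rceil$. Let $\Phi(x)\in\mathbb R^D$ list the orthonormal Hermite polynomials of degree at most $k$ in $W^\top x$, so $D\le(p+1)^k$. For $|a|\le1$, put $f_a=a\cdot\Phi$. Formula (20) extends $\mathcal L_\lambda$ to a $(1+\lambda)/2$-Lipschitz functional on $L^2$, and

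$$\mathcal L_\lambda(f_a)=\tfrac12\big(1-a\cdot b+\lambda\sqrt{a^\top\Sigma a}\big),$$

where

$$b=\mathbb E[y\Phi(x)],\qquad\Sigma=\mathbb E[y\tilde y\,\Phi(x)\Phi(\tilde x)^\top]-bb^\top\succeq0.$$

Also define $N(a)=\|(|f_a|-1)_+\|$, the distance from $f_a$ to its clipped version.

Estimate $b$, $\Sigma$ and $N^2$ by sample averages over $n'$ fresh domains. Project the estimate of $\Sigma$ onto the symmetric positive semidefinite cone, which does not increase its Frobenius error. Hypercontractivity gives $\mathbb E|\Phi|^4\le9^kD^2$, and Bessel's inequality gives $|b|\le1$. Therefore each of

$$\mathbb E|\hat b-b|,\qquad\mathbb E\|\hat\Sigma-\Sigma\|_F,\qquad\mathbb E\sup_{|a|\le1}|\hat N(a)^2-N(a)^2|$$

is at most $C3^kD/\sqrt{n'}$. The first two bounds are variance computations. The third follows from symmetrization and contraction, since $t\mapsto(|t|-1)_+^2$ is $2|\Phi(x)|$-Lipschitz on $|t|\le|\Phi(x)|$. With $n'=\lceil C9^kD^2\epsilon^{-4}\rceil$, all three errors are at most $\epsilon^2$ with probability at least $0.99$.

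Now solve the second-order cone program

$$\min_{|a|\le1}\ \tfrac12\Big(1-a\cdot\hat b+\lambda\sqrt{a^\top\hat\Sigma a}\Big)+\frac{1+\lambda}2\hat N(a)\tag{21}$$

to accuracy $(1+\lambda)\epsilon$. Its objective is uniformly within $(1+\lambda)\epsilon$ of

$$\mathcal L_\lambda(f_a)+\frac{1+\lambda}2N(a).$$

By the Lipschitz property, this expression bounds $\mathcal L_\lambda$ of the clipped polynomial from above.

Taking $s=1-1/k$ in (12) gives $\|\bar h_{>k}\|^2\le\Gamma/\sqrt k\le\epsilon^2$. At the coefficient vector of $\bar h_{\le k}$, the same expression is thus at most $\mathcal L_\lambda(\bar h)+(1+\lambda)\epsilon$. With (17), this proves the risk bound. None of the events depends on $\lambda$.

Finally, $1/\delta$, $p$, $D$ and $n'$ are all at most $(2r)^{(\Gamma/\epsilon)^C}$. This gives the sample and time bounds. $\square$

## C Proof of Theorem 5

We first construct an odd step function $\sigma$ such that

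$$\langle\sigma,H_j\rangle=0\quad(0\le j\le k),\qquad\langle\sigma\,K\sigma,H_j\rangle=0\quad(1\le j\le k).\tag{22}$$

The first condition hides the target from the mean risk. The second extends the condition $A_\sigma=0$ to higher orders.

Put $Q_j(f)=\langle f,H_jKf\rangle$. For odd $f$, half of the conditions hold by parity. The remaining ones say that $\Xi(f)=0$, where

$$\Xi(f)=\big((\hat f_j)_{j=1,3,\dots,k-1},\ Q(f)\big)\in\mathbb R^k,\qquad Q=(Q_j)_{j=2,4,\dots,k}.$$

**Step 1.** *There are $r_0>0$ and a continuous family of odd polynomials $f_\xi$ of bounded degree with $\Xi(f_\xi)=\xi$ for all $|\xi|\le r_0$.*

For a finitely supported real sequence $(u_l)_{l\ge0}$ and an odd $N$, let

$$f_{N,u}=\sum_lu_l\rho^{-(N+2l)/2}H_{N+2l}.$$

We have $Q_j(f)=\langle T(H_jf),Tf\rangle$ and

$$T\big(z\,T^{-1}H_l\big)=\sqrt{\rho(l+1)}\,H_{l+1}+\sqrt{l/\rho}\,H_{l-1}.$$

So as $N\to\infty$,

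$$\sqrt{j!}\,N^{-j/2}Q_j(f_{N,u})\to q_j(u):=\frac1{2\pi}\int_0^{2\pi}\Big|\sum_lu_le^{2il\varphi}\Big|^2\operatorname{Re}\big(\zeta(\varphi)^j\big)\,d\varphi,$$

where $\zeta(\varphi)=\rho^{1/2}e^{i\varphi}+\rho^{-1/2}e^{-i\varphi}$. This curve is an ellipse with $0$ in its interior.

We claim that the vectors $q(u)=(q_j(u))_{j=2,4,\dots,k}$ positively span $\mathbb R^{k/2}$. If not, there is a nonzero real polynomial $P(\zeta)=\sum_{j=2,4,\dots,k}c_j\zeta^j$ with $\sum_jc_jq_j(u)\ge0$ for all $u$. Take $u_l=\cos(2l\varphi_0)$ for $l<L$, and let $L\to\infty$. The normalized weights in the integral concentrate at $\pm\varphi_0$ modulo $\pi$. At all these points, $\operatorname{Re}P(\zeta)$ takes the same value. Thus $\operatorname{Re}P\ge0$ on the ellipse. Since $P(0)=0$, the minimum principle for harmonic functions forces $P=0$, a contradiction.

Choose finitely many sequences whose vectors $q(u)$ positively span. Shifting a sequence does not change $q(u)$, so we may assume their supports are more than $k$ apart. Positive spanning is preserved by small perturbations and by rescaling coordinates. So for a large odd $N>2k$, the resulting polynomials $f^{(i)}$ have positively spanning vectors $Q(f^{(i)})$.

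Cross terms in $Q$ vanish between polynomials whose Hermite degrees are more than $k$ apart. Hence, with $j$ ranging over $1,3,\dots,k-1$,

$$\Xi\Big(\sum_jb_jH_j+\sum_i\sqrt{\pi_i}f^{(i)}\Big)=\Big(b,\ Q\Big(\sum_jb_jH_j\Big)+\sum_i\pi_iQ(f^{(i)})\Big).$$

This vanishes at $b=0$ and some strictly positive $\pi$, and its derivative there is surjective. The implicit function theorem gives the family $f_\xi$.

**Step 2.** *There is an odd $\{\pm1\}$-valued step function with finitely many jumps that satisfies (22).*

The operators $f\mapsto H_jKf$ are compact on $L^2$, because $\|H_jKH_l\|\le C(l+1)^{j/2}\rho^l$. In particular, $\Xi$ is continuous. Let $f_\xi^M$ be $f_\xi$ clipped to $[-M,M]$. For large $M$, $|\Xi(f_\xi^M)-\xi|\le r_0/2$ uniformly in $\xi$.

For an integer $B$, divide $[0,B]$ into cells of length $1/B$. On each cell, let $\sigma_\xi$ be $+1$ on a left subinterval and $-1$ on the rest. Choose the division point so that $M\sigma_\xi$ and $f^M_\xi$ have the same Gaussian integral over the cell. Set $\sigma_\xi=1$ on $(B,\infty)$, and extend it as an odd function.

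The map $\xi\mapsto\sigma_\xi$ is continuous in $L^2$. The differences $M\sigma_\xi-f_\xi^M$ are bounded. As $B\to\infty$, each of their Hermite coefficients tends to zero uniformly in $\xi$. By compactness of the operators, $|\Xi(M\sigma_\xi)-\xi|\le r_0$ for large $B$.

Brouwer's theorem, applied to $\xi\mapsto\xi-\Xi(M\sigma_\xi)$, gives a point with $\Xi(M\sigma_\xi)=0$. The conditions are homogeneous, so $\sigma=\sigma_\xi$ satisfies (22).

**Step 3.** *Write $a=W^\top w_*$ and $t=|a|$. Let primes denote derivatives in $t$, with $a/|a|$ and the head fixed. There is a constant $t_0>0$ such that, for all heads and $t\le t_0$,*

$$|M_1|\le t^{k+1}\|\psi\|,\qquad|M_1'|\le Ct^k\|\psi\|,\qquad M_2'\ge-Ct^k\|\psi\|^2.\tag{23}$$

Split $W^\top x$ into its coordinate $z$ along $a$ and the remaining coordinates $z_\perp$. The latter are independent of $(z,w_*\cdot x)$, jointly for both examples of a pair. Expanding $\psi=\sum_\alpha\psi_\alpha(z)H_\alpha(z_\perp)$ gives

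$$M_1(\psi)=M_1(\psi_0),\qquad M_2(\psi)=\sum_\alpha\rho^{|\alpha|}M_2(\psi_\alpha).$$

It therefore suffices to treat $p=1$ and any $\psi\in L^2$. The coefficient bounds below justify termwise differentiation.

Since $M_1=\sum_{j>k}\hat\sigma_j\hat\psi_jt^j$, the first two bounds follow for $t\le1/2$.

For the third, let $F_j$ be the degree-$j$ part of $F(z,\tilde z)=\sigma(z)\sigma(\tilde z)$ in the Gaussian space of a $\rho$-correlated pair. Conditioning on $(z,\tilde z)$ gives

$$M_2=\sum_j\kappa_jt^j,\qquad\kappa_j=\mathbb E[F_j(z,\tilde z)\psi(z)\psi(\tilde z)].$$

Hypercontractivity gives $\|\psi(z)\psi(\tilde z)\|_{2/(1+\rho)}\le\|\psi\|^2$ and $\|F_j\|_{2/(1-\rho)}\le C^j$. So $|\kappa_j|\le C^j\|\psi\|^2$, and the series is valid for small $t$. The terms with $j>k$ contribute $O(t^k\|\psi\|^2)$ to $M_2'$. The odd terms vanish because $F$ is even.

For $1\le j\le k$, the second condition in (22) says that $F_j$ is orthogonal to every function of $z$ alone. By symmetry, the same holds for $\tilde z$. So subtracting the mean of $\psi$ does not change $\kappa_j$.

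For centered $\psi$ and $i\le k$, the bounds on multiplication by a coordinate give

$$\|T(z^i\psi)\|^2\le C\sum_{l\ge1}l^k\rho^l\hat\psi_l^2.$$

Each $F_j$ is a fixed polynomial of degree $j$, and

$$\mathbb E[z^{i_1}\tilde z^{i_2}\psi(z)\psi(\tilde z)]=\langle T(z^{i_1}\psi),T(z^{i_2}\psi)\rangle.$$

Hence $|\kappa_j|\le C\sum_{l\ge1}l^k\rho^l\hat\psi_l^2$ for $1\le j\le k$.

By (22), $A_\sigma=0$. Also $G_\sigma>0$, since $\sigma$ is not constant. Lemma 1, extended from polynomials to $L^2$ by continuity, gives

$$\kappa_2=\frac{(1-\rho^2)^2}{1+\rho^2}G_\sigma G_\psi=c\sum_{l\ge1}l\rho^l\hat\psi_l^2.\tag{24}$$

Combining these estimates,

$$M_2'\ge\sum_{l\ge1}\rho^l\hat\psi_l^2\,(ctl-Ct^3l^k)-Ct^k\|\psi\|^2.$$

A bracket can be negative only when $l\ge ct^{-2/k}$. For such $l$, $\rho^ll^k\le Ct^k$. This proves (23).

**Step 4.** *Proof of (i) and (ii).*

If $\psi=0$, the objective is constant in $W$. Otherwise put $U=(1-\theta)M_2+\theta\|\psi\|^2-M_1^2$. For $t\le t_0$, the inequality $M_2\ge M_1^2$ and (23) give

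$$U\ge\theta\|\psi\|^2/2,\qquad U'\ge-Ct^k\|\psi\|^2.$$

Since $\|\psi\|\le1$, it follows that $(\mathcal L^\theta_\lambda)'\ge-C(1+\lambda)t^k$ for $\lambda\ge0$.

For a fixed head, the objective is a smooth function of $a$ on $|a|<1$. If its gradient in $a$ is $\gamma$, its gradient on orthonormal frames is

$$w_*\gamma^\top-\tfrac12W(a\gamma^\top+\gamma a^\top).$$

Thus, wherever $t>0$,

$$\frac{dt}{d\tau}=-(1-t^2)(\mathcal L_{\lambda_\tau}^\theta)'.\tag{25}$$

At initialization $\mathbb Et^2=p/d$, so $t\le\bar t:=\sqrt{10p/d}$ with probability at least $0.9$. Choose $c$ so that $p\le cd$ implies $2\bar t\le t_0$. By (25), reaching $2\bar t$ takes time at least $c\bar t^{\,1-k}/(1+\Lambda)$. Until then, (23) gives $R\ge\frac12-C\bar t^{\,k+1}$. This proves (i).

For (ii), $G_\psi>0$. By (23) and (24),

$$(\mathcal L_\lambda^\theta)'=c_\psi\lambda t+O(t^2),\qquad c_\psi>0.$$

So on a fixed neighborhood of zero, (25) gives exponential decay when $\lambda>0$ and exponential growth when $\lambda<0$. With probability at least $0.9$, the initial overlap lies between $c/\sqrt d$ and $C/\sqrt d$. This proves (ii).

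**Step 5.** *Proof of (iii).*

Write $g_w=\sigma(w\cdot x)$, and let $w,\tilde w$ be independent and uniform on the sphere. By (22), $|\langle g_w,g_{\tilde w}\rangle|\le|w\cdot\tilde w|^k$. The operator norm of $\mathbb E_w[g_w\otimes g_w]$ is at most its Hilbert–Schmidt norm. So for $\|f\|\le1$,

$$\mathbb E_w\langle f,g_w\rangle^2\le\big(\mathbb E(w\cdot\tilde w)^{2k}\big)^{1/2}\le(2k/d)^{k/2}.$$

Any query can be written as $f_0(x)+yf(x)$ with $|f|\le1$. Its expectation differs from its value under independent uniform labels by $\langle f,g_{w_*}\rangle$.

Fix the algorithm's randomness, and answer every query as if the labels were independent and uniform. This determines $N$ queries and one output classifier, none of which depends on $w_*$. By Markov's inequality, all $N+1$ correlations with $g_{w_*}$ are at most $\varepsilon$ in absolute value, except with probability $(N+1)\varepsilon^{-2}(2k/d)^{k/2}$. On this event the answers are admissible, and the output has risk at least $(1-\varepsilon)/2$. $\square$
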